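\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{theorem*}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
\newcommand{\bg}{\bs g}
\newcommand{\bh}{\bs h}
\newcommand{\be}{\bs e}
\newcommand{\bv}{\bs v}
\newcommand{\bu}{\bs u}
\newcommand{\br}{\bs r}
\newcommand{\bd}{\bs d}
\newcommand{\bZ}{\bs Z}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

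\title[Decoupling of elliptic fixed point equations]{Total variation decoupling of cocoercive elliptic fixed point equations, with an application to theoretical ecology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate Message Passing describes the empirical distribution of the solution of a large random equation $\by=Af(\by)$. We study the law of the whole vector $\by$ when $A$ is an $n\times n$ Gaussian elliptic matrix with correlation $\rho\in(-1,1]$ and $f$ is any $\kappa$-cocoercive map with $f(0)\ne0$. The map need not be separable, smooth, or a gradient.

We work under May's condition $\kappa>1+\rho$. This threshold cannot be lowered, and for $|\rho|<1$ it allows problems that are not monotone. With probability $1-Ce^{-cn}$, exactly one solution satisfies $\|f(\by)\|\le e^n\|f(0)\|$. For $\rho\le0$, its law is within $Ce^{-cn}$ in total variation of the law of the solution of an explicit equation in which the matrix is replaced by a Gaussian vector and a Gaussian scalar. For $\rho>0$, the same holds after an independent Gaussian shift of the diagonal of $A$, of order $n^{-1/2}$. We show how to remove this shift in limit theorems.

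For Lotka--Volterra systems with $\kappa>1+\rho$, this describes the uninvadable equilibrium at finite $n$. For deterministic nonnegative growth rates whose empirical law converges in Wasserstein distance to a limit other than $\delta_0$, we deduce a central limit theorem for the number of surviving species, and the asymptotic independence in total variation of any $o(n)$ abundances.
\end{abstract}

\maketitle

\section{Introduction}

Equilibria of large ecosystems, fixed points of random neural networks and solutions of random variational inequalities all solve equations of the form
\begin{equation}\label{eq:fp}
\by=Af(\by),\qquad \by\in\RR^n,
\end{equation}
where $f:\RR^n\to\RR^n$ is deterministic and $A$ is random. In this article $A$ is a \emph{normalized elliptic matrix}, that is, a centered Gaussian matrix with
$$
\EE A_{ij}A_{kl}=\frac1n\left(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}\right).
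$$
Our aim is to find the law of the solution as a random element of $\RR^n$.

\subsection*{A primer on elliptic Approximate Message Passing}
Gueddari, Hachem and Najim \cite{GHN24} extended Approximate Message Passing (AMP) to elliptic matrices. In its simplest form, their algorithm is
$$
\bu^{k+1}=A\,h(\bu^k)-\rho\,\langle h'(\bu^k)\rangle_n\,h(\bu^{k-1}),
$$
where $\langle\cdot\rangle_n$ is the average of the coordinates. They prove that for fixed $k$ the empirical distribution of $\bu^k$ is asymptotically Gaussian. The correlation $\rho$ only enters through the last term, called the Onsager term.

This suggests a heuristic for \eqref{eq:fp}. At a fixed point of the algorithm, $\bx=h(\bu)$ satisfies $A\bx=\bu+\rho\langle h'(\bu)\rangle_n\bx$, and $\bu$ resembles $\|\bx\|\bg$ with $\bg\sim\cN(0,I/n)$. By Stein's formula, $\langle h'(\bu)\rangle_n$ is then close to $\langle\bg,\bx\rangle/\|\bx\|$. So $A\bx$ should resemble
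\begin{equation}\label{eq:W}
W_{\bg}(\bx)=\|\bx\|\,\bg+\rho\,\frac{\langle\bg,\bx\rangle}{\|\bx\|}\,\bx,\qquad W_{\bg}(0)=0 .
\end{equation}
Arguments based on AMP approximate the solution up to a small relative error in Euclidean norm. This yields laws of large numbers for continuous test functions. It does not yield fluctuations, or the number of vanishing coordinates.

\subsection*{The decoupled equation}
We prove that with the particular form \eqref{eq:W} of the Onsager term, and one more scalar Gaussian variable, the heuristic is correct \emph{for every event}, up to an exponentially small error.

\begin{theorem*}[Theorem \ref{th:main}, informally]
Let $\rho\in(-1,1]$ and $\kappa>1+\rho$, and let $f$ be $\kappa$-cocoercive with $f(0)\neq0$. Let $\xi\sim\cN(0,1/n)$ be independent of $(A,\bg)$. With probability $1-Ce^{-cn}$, each of the equations
$$
\by=Af(\by)+\sqrt{\rho_+(1+\rho)}\;\xi f(\by),\qquad\qquad
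\by=W_{\bg}(f(\by))+\sqrt{\rho_-(1+\rho)}\;\xi f(\by)
$$
has exactly one solution with $\|f(\by)\|\le e^n\|f(0)\|$. The laws of the two solutions are within $Ce^{-cn}$ in total variation. The constants depend only on $(\rho,\kappa)$.
\end{theorem*}

For $\rho\le0$, the first equation is \eqref{eq:fp} itself. For $\rho>0$, Theorem \ref{th:transfer} carries probability bounds and limit theorems over to \eqref{eq:fp}.

\subsubsection*{Beyond monotonicity}
Put $\bx=f(\by)$. Then \eqref{eq:fp} reads $0\in f^{-1}(\bx)-A\bx$, where $f^{-1}$ is a $\kappa$-strongly monotone operator. The largest eigenvalue of $(A+A^\top)/2$ tends to $\sqrt{2(1+\rho)}$, so monotone operator theory applies when $\kappa>\sqrt{2(1+\rho)}$. Our threshold $1+\rho$ is smaller for $|\rho|<1$. It is the right edge of the limiting spectrum of $A$, which is May's stability bound for the \emph{linear} elliptic model \cite{May72,AT12}. Between the two thresholds, existence and uniqueness are part of what has to be proved.

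\subsubsection*{About the literature}
The results of \cite{GHN24} follow those of \cite{AHMN23,Hac23} for symmetric matrices. Elliptic AMP was extended to non-Gaussian matrices with a profile in \cite{GHN25}. For convex--concave problems with a matrix of independent entries, the replacement of a matrix by vectors is the subject of Gordon's inequality and of the convex Gaussian min-max theorem \cite{Gor85,TOH14}. These compare optimal values, and \eqref{eq:fp} has in general no objective function.

The closest result is due to Panahi \cite{Pan26}. He shows that the zeros of two Gaussian fields with matching covariances have the same law, provided that all the interpolating fields almost surely have a unique, nondegenerate zero. He applies this to iterative training algorithms, where uniqueness is automatic. His surrogate process also has Onsager coefficients of Stein type, and he proposes, as an unproved claim, to remove his auxiliary noise by analytic continuation. In our setting uniqueness can fail with positive probability, and there is no a priori bound on the number of solutions. Theorem \ref{th:transfer} justifies a continuation of the same kind for our equations.

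We count solutions with signs by the Kac--Rice formula. The principle that the mean signed zero set of a Gaussian field is determined by first order covariance data is found in Nicolaescu and Savale \cite{NS14}. Kac--Rice counts of equilibria of particular non-gradient models appear in \cite{WT13,FK16,RRBBT23}. To control the signs, we combine a theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH23} with the concentration of regularized determinants, in the spirit of \cite{GZ00,BBM22}.

\subsection*{Application to theoretical ecology}
Bunin \cite{Bun17} and Galla \cite{Gal18} predicted the distribution of abundances in a large Lotka--Volterra (LV) system with interaction matrix $A/\kappa$. For $\kappa>\sqrt{2(1+\rho)}$, the convergence of the empirical distribution is obtained in \cite{GHN24}, together with the asymptotic independence of a fixed number of abundances under exchangeability assumptions. The number of surviving species is not covered \cite[Remark 3.6]{GHN24}. Its asymptotic behaviour is stated as an open question in \cite[Remark 4]{AHMN23}.

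For $\kappa>1+\rho$, we describe the law of the equilibrium through an empirical version of the equations of Bunin and Galla. We deduce a central limit theorem for the number of survivors, and propagation of chaos in total variation for any $o(n)$ species. We do not treat the window $(1+\rho)/\sqrt2<\kappa\le1+\rho$, where a unique equilibrium is also predicted for this particular $f$. We make no claim about the dynamics.

\subsection*{Outline of the article}
Section \ref{sec:main} contains the general results, and Section \ref{sec:LV} their consequences for LV systems. They are proved in Sections \ref{sec:proofs} and \ref{sec:proofs-LV} respectively. The central steps are Proposition \ref{prop:KR} (an exact identity between signed densities) and Proposition \ref{prop:P} (solutions of negative index are exponentially rare).

\subsection*{Main notations}
We write $x_\pm=\max(\pm x,0)$. Scalar functions act on vectors componentwise, and $\odot$ is the componentwise product. For an $n\times n$ matrix $K$, the spectral and Frobenius norms are $\|K\|$ and $\|K\|_F$, the normalized trace is $\tr K=n^{-1}\Tr K$, and $\Sym K=(K+K^\top)/2$. The densities of $\cN(0,1)$ and $\cN(0,a/n)$ are $\phi$ and $\phi_a$. The total variation distance between the laws of $X$ and $Y$ is $\dtv(X,Y)$.

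\section{Decoupling for random elliptic matrices}\label{sec:main}

\subsection{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $A$ is a normalized elliptic matrix with $\rho\in(-1,1]$. The variables $A$, $\bg\sim\cN(0,I/n)$ and $\xi\sim\cN(0,1/n)$ are independent.
\item\label{A2} The map $f:\RR^n\to\RR^n$ is deterministic, $f(0)\neq0$, and $f$ is $\kappa$-cocoercive:
$$
\langle f(\by)-f(\by'),\by-\by'\rangle\ \ge\ \kappa\,\|f(\by)-f(\by')\|^2\qquad\text{for all }\by,\by'.
$$
\item\label{A3} $\kappa>1+\rho$.
\end{enumerate}

A $\kappa$-cocoercive map is $1/\kappa$-Lipschitz. Examples are $f(\by)=F(\br+\by/\kappa)$, where $F$ acts on each coordinate by a nondecreasing $1$-Lipschitz function, or is a proximal map, or more generally is the resolvent of a maximal monotone operator \cite{BC17}.

\subsection{Main results}
For $s\in\RR$, consider the original and the decoupled equations
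\begin{align}
\by&=Af(\by)+sf(\by),\tag{$\mathrm P_s$}\label{P}\\
\by&=W_{\bg}(f(\by))+sf(\by).\tag{$\mathrm D_s$}\label{D}
\end{align}
Call a solution \emph{admissible} if $\|f(\by)\|\le e^n\|f(0)\|$. Let $\by^\star_s$ be the admissible solution of \eqref{P} if there is exactly one, and $0$ otherwise. Define $\tilde\by_s$ from \eqref{D} in the same way. Put
$$
s_0=\frac{\kappa-1-\rho}2,\qquad \tau=\sqrt{|\rho|(1+\rho)} .
$$

\begin{theorem}\label{th:main}
Assume \ref{A1}--\ref{A3}. There are $C,c>0$, depending only on $(\rho,\kappa)$, such that the following holds for all $n$.
\begin{enumerate}[label=(\roman*)]
\item For each $|s|\le s_0$, with probability at least $1-Ce^{-cn}$, each of \eqref{P} and \eqref{D} has exactly one admissible solution.
\item We have
$$
\dtv\big(\by^\star_0,\ \tilde\by_{\tau\xi}\big)\le Ce^{-cn}\quad\text{if }\rho\le0,\qquad\qquad
\dtv\big(\by^\star_{\tau\xi},\ \tilde\by_0\big)\le Ce^{-cn}\quad\text{if }\rho\ge0 .
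$$
\end{enumerate}
\end{theorem}

The shift $\tau\xi$ has the size of the fluctuations of an empirical mean, so it cannot be ignored. The next result concerns the unshifted equation.

\begin{theorem}\label{th:transfer}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\ge0$, then $\PP(\by_0^\star\in E)\le C\,\PP(\tilde\by_0\in E)+Ce^{-cn}$ for every Borel set $E\subset\RR^n$, where $C,c>0$ depend only on $(\rho,\kappa)$.
\item Let $n\to\infty$ with $(\rho,\kappa)$ fixed and $f$ depending on $n$. Let $\varphi_n:\RR^n\to\mathbb C$ be Borel functions with $|\varphi_n|\le1$, and let $L\in\mathbb C$, $\alpha\in\RR$. If
$\EE\varphi_n(\tilde\by_{t/\sqrt n})\to Le^{\mathrm i\alpha t}$ for every $t\in\RR$, then
$$
\EE\varphi_n(\by_0^\star)\ \xrightarrow[n\to\infty]{}\ L\,e^{\rho(1+\rho)\alpha^2/2}.
$$
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}.

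\begin{remark}[the threshold cannot be lowered]
Let $0<\kappa<1+\rho$ and $f(\by)=(\by+\br)/\kappa$ with $\|\br\|=1$. Then \eqref{P} almost surely has one solution. Suppose that \eqref{D} has a solution, with $s=o(1)$. Put $\bx=f(\by)$, $\be=\bx/\|\bx\|$, $b=\rho\langle\bg,\be\rangle$ and $\delta=\kappa-b-s$, so that $\delta\be=\bg+\br/\|\bx\|$. Since $\|\bg\|\to1$ and $\langle\bg,\br\rangle\to0$ in probability, we get $\delta^2\ge1-o(1)$ and $\delta b=\rho+o(1)$. Hence $\kappa=\delta+\rho/\delta+o(1)$. But $|\delta+\rho/\delta|\ge1+\rho$ for $|\delta|\ge1$. So with probability tending to one, \eqref{D} has no solution.
\end{remark}

\section{Application to theoretical ecology: the law of the LV equilibrium}\label{sec:LV}

\subsection{Uninvadable equilibria}
Consider the LV system $\dot\bx=\bx\odot(\br-\bx+A\bx/\kappa)$, with a deterministic vector $\br$ of growth rates. An equilibrium $\bx\ge0$ is \emph{uninvadable} if $\br-\bx+A\bx/\kappa\le0$ componentwise. Equivalently, $\bx=(\br+A\bx/\kappa)_+$. These equilibria are therefore the vectors $f(\by)$, where $\by$ solves \eqref{eq:fp} with
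\begin{equation}\label{eq:fLV}
f(\by)=(\br+\by/\kappa)_+ .
\end{equation}
We put $\bx^\star=f(\by_0^\star)$. For $\kappa>\sqrt{2(1+\rho)}$, the uninvadable equilibrium is known to be globally stable with high probability \cite{CEN22}.

\subsection{The equilibrium at finite $n$}
Let $\bZ=\sqrt n\,\bg\sim\cN(0,I)$. Consider the system
\begin{equation}\label{eq:emp}
\kappa-s=\hat\delta+\frac{\rho}{\hat\delta\hat\sigma}\big\langle\bZ\odot(\br+\hat\sigma\bZ)_+\big\rangle_n,\qquad
\hat\sigma^2=\frac1{\hat\delta^2}\big\langle(\br+\hat\sigma\bZ)_+^2\big\rangle_n .
\end{equation}

\begin{corollary}\label{cor:LV}
Assume \ref{A1}, \ref{A3} and $\br_+\neq0$, and let $|s|\le s_0$. With probability at least $1-Ce^{-cn}$, the vector $\bx^\star$ is the only uninvadable equilibrium, the system \eqref{eq:emp} has a unique solution $(\hat\delta,\hat\sigma)\in(0,\infty)^2$, and
\begin{equation}\label{eq:xtilde}
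f(\tilde\by_s)=\frac\kappa{\hat\delta}\,(\br+\hat\sigma\bZ)_+ .
\end{equation}
In particular, if $\rho\le0$, then $\bx^\star$ is within $Ce^{-cn}$ in total variation of the vector \eqref{eq:xtilde} taken at $s=\tau\xi$. The constants depend only on $(\rho,\kappa)$.
\end{corollary}

\subsection{The number of surviving species}
For limit theorems we add an assumption.
\begin{enumerate}[label=(A4)]
\item\label{A4} The vector $\br\ge0$ is deterministic. Its empirical distribution converges in quadratic Wasserstein distance to the law of a variable $\bar r$ with $\PP(\bar r>0)>0$.
\end{enumerate}
Let $\bar Z\sim\cN(0,1)$ be independent of $\bar r$. By \cite[Lemma 3.4]{GHN24}, for $\kappa>(1+\rho)/\sqrt2$ the system
\begin{equation}\label{eq:sys}
\kappa=\delta+\rho\frac\gamma\delta,\qquad \sigma^2=\frac1{\delta^2}\EE(\bar r+\sigma\bar Z)_+^2,\qquad\gamma=\PP(\bar r+\sigma\bar Z>0)
\end{equation}
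has a unique solution $(\delta,\sigma,\gamma)\in(1/\sqrt2,\infty)\times(0,\infty)\times(0,1)$. Let $(\delta_n,\sigma_n,\gamma_n)$ be the solution obtained when the law of $\bar r$ is replaced by the empirical distribution of $\br$. Put $Y=(\bar r/\sigma+\bar Z)_+$ and
$$
\Psi=\frac1{2\delta}\Big(1-\frac{\rho\gamma}{\delta^2}\Big)Y^2+\frac\rho\delta\,\bar ZY,\qquad
\lambda=\frac{\delta\,\EE[\bar r\phi(\bar r/\sigma)]}{(1-\rho\gamma/\delta^2)\,\EE[\bar rY]+\rho\,\EE[\bar r\phi(\bar r/\sigma)]} .
$$

\begin{theorem}\label{th:CLT}
Assume \ref{A1}, \ref{A3} and \ref{A4}. Then $\gamma_n\to\gamma$ and
$$
\frac{\#\{i:x_i^\star>0\}-n\gamma_n}{\sqrt n}\ \xrightarrow[n\to\infty]{\mathcal L}\ \cN(0,\varsigma^2),\qquad
\varsigma^2=\EE\Var\big(\bs 1_{Y>0}-\lambda\Psi\,\big|\,\bar r\big)-\rho(1+\rho)\lambda^2>0 .
$$
\end{theorem}

\subsection{Propagation of chaos}
The last result needs no exchangeability.

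\begin{theorem}\label{th:chaos}
Assume \ref{A1}, \ref{A3} and \ref{A4}. For any deterministic sets $I_n\subset\{1,\dots,n\}$ with $|I_n|=o(n)$,
$$
\dtv\Big((x_i^\star)_{i\in I_n},\ \Big(\frac\kappa{\delta_n}(r_i+\sigma_nZ_i)_+\Big)_{i\in I_n}\Big)\ \xrightarrow[n\to\infty]{}\ 0 .
$$
\end{theorem}

The three results are proved in Section \ref{sec:proofs-LV}.

\section{Proofs of Theorems \ref{th:main} and \ref{th:transfer}}\label{sec:proofs}

Unless stated otherwise, the constants in this section depend only on $(\rho,\kappa)$. They may change from line to line. We may assume that $n$ exceeds such a constant.

\subsection{Preliminary results on elliptic determinants}
For $z\in\mathbb C$ we have $|(1-z)e^{z}|\le e^{|z|^2/2}$. Together with Schur's inequality for eigenvalues, this gives Carleman's inequality
\begin{equation}\label{eq:carleman}
\big|\det(I-zK)\,e^{z\Tr K}\big|\le e^{|z|^2\|K\|_F^2/2}.
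\end{equation}
Below, $\sqrt{-\rho}$ is imaginary when $\rho>0$.

\begin{lemma}\label{lem:minors}
For deterministic $n\times n$ matrices $B_0,B_1,B_2$,
$$\EE\det(B_0-B_1AB_2)=\EE\det(B_0-\sqrt{-\rho}\,\xi\,B_1B_2).$$
\end{lemma}

\begin{proof}
By the Laplace and Cauchy--Binet formulas, $X\mapsto\det(B_0-B_1XB_2)$ is an affine function of the minors of $X$. A monomial in a minor of $A$ has distinct factors. Its mean vanishes unless these factors split into pairs $A_{ij}A_{ji}$ with $i\ne j$. So only the principal minors of even size $2k$ can have a nonzero mean, and this mean is $(2k-1)!!\,(-\rho/n)^k$. The minors of $\sqrt{-\rho}\,\xi I$ have the same means.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\theta<1$ and $L>0$. Let the real matrix $K$ and $w\in\RR$ be deterministic, with
$$\|K\|\le L,\qquad\tr K^\top K\le\theta,\qquad|w-\rho\tr K|\le L/n .$$
Let $Q=I-(A-wI)K$, with singular values $s_1(Q)\ge\dots\ge s_n(Q)$. There are $c_0,c,C>0$, depending only on $(\theta,L)$, such that for $n\ge C$, with $\Pi=\prod_i\max(s_i(Q),c_0)$:
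\begin{enumerate}[label=(\roman*)]
\item $\PP(\det Q\neq\Pi)\le Ce^{-cn}$;
\item $\EE(\det Q)_-\le Ce^{-cn}\,\EE|\det Q|$;
\item if $w=\rho\tr K$, then $(\EE\Pi^2)^{1/2}\le C\exp\big(n\rho(\tr K)^2/2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is proved in Appendix \ref{app}. The function $\log\Pi$ is $\sqrt n/c_0$-Lipschitz in $Q$ for the Frobenius norm, and the covariance operator of $A$ has norm at most $2/n$. Gaussian concentration gives $(\EE\Pi^2)^{1/2}\le Ce^{\EE\log\Pi}\le C\,\EE\Pi$. Since $|\det Q|\le\Pi$, item (i) and the Cauchy--Schwarz inequality give
$$\EE|\Pi-\det Q|\le Ce^{-cn}\,\EE\Pi .$$
Hence $\EE\Pi\le2\,\EE\det Q$, and (ii) follows.

For (iii), put $k=\tr K$ and $\mu=\sqrt{-\rho}$. By Lemma \ref{lem:minors}, $\EE\det Q=\EE\det(I-\mu(\xi+\mu k)K)$. For a polynomial $F$ and $a\in\mathbb C$, we have $\EE F(\xi+a)=\EE F(\xi)e^{na\xi-na^2/2}$. Thus, by \eqref{eq:carleman},
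$$
\EE\det Q=e^{n\rho k^2/2}\,\EE\big[\det(I-\mu\xi K)e^{\mu\xi\Tr K}\big]\le e^{n\rho k^2/2}\,\EE e^{\theta n\xi^2/2}=\frac{e^{n\rho k^2/2}}{\sqrt{1-\theta}}.\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: reductions and notations}

\subsubsection*{Scaling and truncation}
The maps $A$ and $W_{\bg}$ are positively homogeneous. Replacing $f$ by $f(a\,\cdot)/a$, we may assume $\|f(0)\|=1$. Let $N_B$ be the normal cone operator of the closed ball $B$ of radius $e^n$ centered at $0$. The domain of the maximal monotone operator $f^{-1}$ meets the interior of $B$. So $f^{-1}+N_B$ is maximal monotone, and it is onto because it is $\kappa$-strongly monotone \cite{BC17}. Its inverse $\bar f$ is $\kappa$-cocoercive and takes its values in $B$. Moreover $\bar f(\by)=f(\by)$ whenever $\|f(\by)\|\le e^n$ or $\|\bar f(\by)\|<e^n$.

We will show that for $|s|\le s_0$, with probability $1-Ce^{-cn}$, each equation for $\bar f$ has exactly one solution, and that $\|\bar f(\by)\|\le C$ there. This solution is then the only admissible one for $f$. It therefore suffices to prove both theorems for $\bar f$, which we rename $f$.

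\subsubsection*{Shifts}
For $s<\kappa$, the map $\by\mapsto\by-sf(\by)$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection of $\RR^n$. The relation $f_s(\by-sf(\by))=f(\by)$ defines a $(\kappa-s)$-cocoercive map $f_s$. This change of variable turns \eqref{P} and \eqref{D} for $f$ into $(\mathrm P_0)$ and $(\mathrm D_0)$ for $f_s$. For $|s|\le s_0$, the map $f_s$ is $(\kappa-s_0)$-cocoercive, and $\kappa-s_0>1+\rho$. Also $f_s(0)=f(sf_s(0))$, so $\|f_s(0)-f(0)\|\le\|f_s(0)\|/2$. To cover these maps as well, we only use the normalization
\begin{equation}\label{eq:norm}
\tfrac12\le\|f(0)\|\le2,\qquad\sup\|f\|\le e^n .
\end{equation}

\subsubsection*{Functions of $\by$}
Let $\Omega$ be the set of points where $f$ is nonzero and differentiable. It has full measure in $\{f\ne0\}$, and $f$ vanishes at no solution of \eqref{P} or \eqref{D}. For $\by\in\Omega$, let $D$ be the Jacobian matrix of $f$ at $\by$, and put
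\begin{gather*}
\bx=f(\by),\qquad\be=\frac{\bx}{\|\bx\|},\qquad\bv=\frac{\by}{\|\bx\|},\qquad v_1=\langle\bv,\be\rangle,\qquad\chi=\frac{v_1}{1+\rho},\qquad b=\rho\chi,\\
P=I-\be\be^\top,\qquad\Gamma=P+\sqrt{1-\rho^2}\,\be\be^\top,\qquad M=\bv\be^\top+\rho\,\be(P\bv)^\top,\\
\Delta(w)=\det\big(I-(M+wP)D\big),\qquad G_s(\by)=P\bv+\frac{v_1-s}{1+\rho}\,\be .
\end{gather*}
Then $\by$ solves \eqref{D} if and only if $G_s(\by)=\bg$. The map $G_s$ is locally Lipschitz on $\{f\neq0\}$, so almost surely all the solutions of \eqref{D} lie in $\Omega$.

\begin{lemma}\label{lem:coco}
If $\Sym N\le\mu I$ with $\mu<\kappa$, then $\det(I-ND)>0$, and $H=D(I-ND)^{-1}$ satisfies $\Sym H\ge(\kappa-\mu)H^\top H$. In particular $\|H\|\le1/(\kappa-\mu)$.
\end{lemma}

\begin{proof}
By \ref{A2}, $\langle D\bh,\bh\rangle\ge\kappa\|D\bh\|^2$. So $\bu=(I-ND)\bh$ satisfies $\langle\bu,D\bh\rangle\ge(\kappa-\mu)\|D\bh\|^2$. If $\bu=0$, then $D\bh=0$ and $\bh=0$. This proves invertibility and the inequality. The same argument applies to $tN$ for $t\in[0,1]$, which gives the sign.
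\end{proof}

For $w<\kappa$, let $R_w=D(I-wD)^{-1}$. The function $u\mapsto u-\tr R_{\rho u}$ is nonpositive at $0$. It is positive at $1$, because $\|R_\rho\|\le1/(\kappa-\rho)<1$. Let $m=m(\by)$ be its smallest zero in $[0,1]$. By Lemma \ref{lem:coco},
\begin{equation}\label{eq:AT}
\tr R_{\rho m}=m,\qquad\|R_{\rho m}\|\le C,\qquad\tr R_{\rho m}^\top R_{\rho m}\le\frac m{\kappa-\rho m}\le\frac1{\kappa-\rho}<1 .
\end{equation}
We fix $\theta\in(1/(\kappa-\rho),1)$.

\subsubsection*{Typical points}
For a small $\eta\in(0,s_0/2]$, depending only on $(\rho,\kappa)$, define
$$
V=\big\{\by\in\Omega:\ \|G_0(\by)\|\le1+\eta,\ \text{ and }b\le\eta\text{ if }\rho<0\big\},\qquad
U=\big\{\by\in\Omega:\ \|G_0(\by)\|\le1+\eta,\ |b-\rho m|\le\eta\big\}.
$$
Since $m\ge0$, we have $U\subset V$.

\begin{lemma}\label{lem:V}
The following holds if $\eta$ is small enough. Let $\by\in V$, and let $w$ be real with $|w-b|\le2\eta/(1+\rho)$.
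\begin{enumerate}[label=(\roman*)]
\item $\|\bx\|\le C$, $w\le\kappa-s_0$ and $0<\Delta(w)\le C\det(I-wD)$.
\item Let $H_w=D(I-(M+wP)D)^{-1}$, and let $K$ be $PH_w$ or $PH_w\Gamma$. Then $\|K\|\le C$, $\tr K=\tr R_w+O(1/n)$ and $\tr K^\top K=\tr R_w^\top R_w+O(1/n)$.
\item For $|s|\le2\eta$, the map $G_s$ is injective on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any vector $\bs a$, the derivative of $W_{\bs a}$ at $\bx\ne0$ is $\bs a\be^\top+\rho\,\be\bs a^\top+\rho\langle\bs a,\be\rangle P$. In particular,
\begin{equation}\label{eq:DW}
DW_{\bs a}(\bx)+sI=M+\Big(b+\frac s{1+\rho}\Big)P\qquad\text{for }\bs a=G_s(\by).
\end{equation}
Let $\bu$ be a unit vector and $t=\langle\bu,\be\rangle$. Then
$$\langle\bu,DW_{\bs a}(\bx)\bu\rangle=(1+\rho)t\langle\bs a,\bu\rangle+\rho(1-t^2)\langle\bs a,\be\rangle=\big\langle\bs a,(1-\rho)t\bu+\rho(2t\bu+(1-t^2)\be)\big\rangle,$$
and $\|2t\bu+(1-t^2)\be\|^2=4-3(1-t^2)^2$. Using the first expression for $\rho<0$ and the second for $\rho\ge0$, we get
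\begin{equation}\label{eq:symDW}
\Sym DW_{\bs a}(\bx)\le\Big((1+\rho)\|\bs a\|+\bs 1_{\rho<0}\,(\rho\langle\bs a,\be\rangle)_+\Big)I .
\end{equation}
So on $V$ we have $\Sym(M+wP)\le(1+\rho+O(\eta))I\le(\kappa-s_0)I$. Also $w\le\rho_++O(\eta)\le\kappa-s_0$. By Lemma \ref{lem:coco}, $\Delta(w)>0$, and $H_w$ and $R_w$ have norm at most $1/s_0$. The matrix $N=M-w\be\be^\top$ has bounded norm and rank at most two, and
$$\Delta(w)=\det(I-wD)\det(I-NR_w),\qquad H_w-R_w=H_wNR_w .$$
This gives the bound on $\Delta(w)$. It also shows that $K-R_w$ has bounded norm and rank at most four, which gives (ii). Next, $\kappa\|\bx-f(0)\|^2\le\langle\by,\bx-f(0)\rangle\le v_1\|\bx\|^2+C\|\bx\|$ and $v_1\le\kappa-s_0$. Hence $\|\bx\|\le C$.

For (iii), let $\by,\by'\in V$ with $G_s(\by)=G_s(\by')=\bs a$, and put $\bd=\bx-\bx'$. Then $\|\bs a\|\le1+O(\eta)$. We claim that
$$\langle W_{\bs a}(\bx)-W_{\bs a}(\bx'),\bd\rangle\le(1+\rho+O(\eta))\|\bd\|^2 .$$
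For $\rho\ge0$, integrate \eqref{eq:symDW} along the segment (a segment through $0$ is handled by continuity). For $\rho<0$, the left side equals
$$
(1+\rho)(\|\bx\|-\|\bx'\|)\langle\bs a,\bd\rangle+\frac{\rho\langle\bs a,\be+\be'\rangle}2\Big(\|\bd\|^2-(\|\bx\|-\|\bx'\|)^2\Big),
$$
and $\rho\langle\bs a,\be+\be'\rangle\le O(\eta)$ by the definition of $V$. The claim follows. Therefore
$\kappa\|\bd\|^2\le\langle\by-\by',\bd\rangle\le(1+\rho+O(\eta))\|\bd\|^2$. So $\bx=\bx'$, and then $\by=\by'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: an identity between signed densities}
For $\by\in\Omega$, let $J=\|\bx\|^{-n}(n/2\pi)^{(n-1)/2}e^{-n\|P\bv\|^2/2}$, and define
$$
p_s(\by)=J\,\phi_{1+\rho}(v_1-s)\,\EE\Delta(s+\sqrt{-\rho}\,\xi),\qquad
q_s(\by)=J\,\phi_{(1+\rho)^2}(v_1-s)\,\Delta\Big(b+\frac s{1+\rho}\Big).
$$
Both are set to zero outside $\Omega$, and both are entire functions of $s$. The \emph{index} of a solution of \eqref{P} is the sign of $\det(I-(A+sI)D)$.

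\begin{proposition}\label{prop:KR}
\begin{enumerate}[label=(\roman*)]
\item Let $s\in\RR$ and $X_s=M+sP+\Gamma AP$. For every Borel function $F\ge0$,
$$
\EE\sum_{\by\text{ solves }(\mathrm P_s)}F(\by,A+sI)=\int_\Omega J\,\phi_{1+\rho}(v_1-s)\,\EE\big[F(\by,X_s)\,|\det(I-X_sD)|\big]\,d\by .
$$
In particular, almost surely every solution lies in $\Omega$ and has index $\pm1$. If the mean number of solutions is finite, the mean sum of the indices of the solutions in a Borel set $E$ is $\int_Ep_s$.
\item Let $|s|\le2\eta$. Then $q_s>0$ on $V$. For a Borel set $E\subset V$, $\int_Eq_s$ is the probability that \eqref{D} has a solution in $E$.
\item If $\rho\le0$, then $p_0=\EE\,q_{\tau\xi}$. If $\rho>0$, then $q_0=\EE\,p_{\tau\xi}$, and $p_s=\EE\,q_{s+\mathrm i\tau\xi}$ for all real $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This is the Kac--Rice formula. Since $f$ is only Lipschitz, we derive it from the area formula \cite{EG15}. Write $A$ as a linear function of a standard Gaussian vector $\omega$, so that $Af(\by)=\Xi(\by)\omega$. As $\rho>-1$, the matrix $\Xi(\by)$ has rank $n$ when $f(\by)\ne0$. Split $\{f\ne0\}$ into finitely many Borel sets, on each of which a fixed $n\times n$ block $\Xi'$ of $\Xi=(\Xi',\Xi'')$ is invertible. For fixed $\omega''$, the equation becomes
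$$\omega'=\Xi'(\by)^{-1}\big(\by-sf(\by)-\Xi''(\by)\omega''\big).$$
The right side is locally Lipschitz in $\by$, with Jacobian determinant $\det(I-(A+sI)D)/\det\Xi'$. Apply the area formula to it and integrate over $\omega''$. We obtain the integral over $\by$ of the density of $(A+sI)\bx$ at $\by$, multiplied by the conditional mean of $F\,|\det(I-(A+sI)D)|$ given $(A+sI)\bx=\by$.

The law of $A$ is invariant under orthogonal conjugation, so we may compute as if $\be$ were the first basis vector. The density is $J\phi_{1+\rho}(v_1-s)$. Given the first column of $A$, the entries $A_{1j}$, $j\ge2$, are independent with laws $\cN(\rho A_{j1},(1-\rho^2)/n)$, and the remaining block is independent of them with its law unchanged. The conditional law of $A+sI$ is therefore that of $X_s$. Finally, Lemma \ref{lem:minors} and $\Gamma P=P$ give $\EE\det(I-X_sD)=\EE\Delta(s+\sqrt{-\rho}\,\xi)$.

(ii) Differentiate the identity $\by=W_{G_s(\by)}(\bx)+s\bx$ and use \eqref{eq:DW}. We get
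$$\|\bx\|(I+\rho\be\be^\top)DG_s=I-\Big(M+\Big(b+\frac s{1+\rho}\Big)P\Big)D .$$
So $q_s$ is the density of $\bg$ at $G_s(\by)$ multiplied by $\det DG_s$. Lemma \ref{lem:V} and the area formula give $q_s>0$ on $V$ and $\int_Eq_s=\PP(\bg\in G_s(E))$.

(iii) Fix $\by$. We claim that for $z\in\mathbb C$,
\begin{equation}\label{eq:fourier}
\int_\RR e^{zs}q_s\,ds=e^{\rho(1+\rho)z^2/2n}\int_\RR e^{zs}p_s\,ds .
\end{equation}
Both sides are linear in the polynomial $\Delta$. It suffices to check the identity with $\Delta(w)$ replaced by $e^{aw}$, and to differentiate in $a$ at $0$. The two integrals are then
$$
J\exp\Big((z+a)v_1+\frac{((1+\rho)z+a)^2}{2n}\Big)\quad\text{and}\quad J\exp\Big((z+a)v_1+\frac{(1+\rho)(z+a)^2-\rho a^2}{2n}\Big),
$$
and their ratio is $e^{\rho(1+\rho)z^2/2n}$. The three identities follow from \eqref{eq:fourier} by Fourier inversion.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: uniqueness}
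We start with the decoupled equation.

\begin{proposition}\label{prop:D}
With probability at least $1-Ce^{-cn}$, all the solutions of $(\mathrm D_0)$ lie in $V$, and there is exactly one.
\end{proposition}

\begin{proof}
Since $f$ is bounded, a solution exists by Brouwer's theorem. By Lemma \ref{lem:V}(iii), it remains to locate the solutions. We may assume $\|\bg\|\le1+\eta\le2$, which settles the case $\rho\ge0$.

Let $\rho<0$. For $\beta>0$, the map $\bu\mapsto\bu-f(-\beta\bu)$ is continuous and strongly monotone. So it has a zero $\bx_\beta$, which is deterministic and nonzero. Take a finite $\eta'$-net of $[\eta,2]$. With probability $1-Ce^{-cn}$, we have $|\langle\bg,\bx_\beta\rangle|\le\eta'\|\bx_\beta\|$ for all $\beta$ in the net. Suppose that a solution $\by=\|\bx\|\bg+b\bx$ has $b>\eta$. Then $\langle\by,\bx\rangle=(1+\rho)b\|\bx\|^2/\rho<0$. Choose $\beta$ in the net with $|\beta-b|\le\eta'$. By \ref{A2},
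\begin{align*}
\kappa\|\bx-\bx_\beta\|^2\le\langle\by+\beta\bx_\beta,\bx-\bx_\beta\rangle
&=\langle\by,\bx\rangle-\|\bx\|\langle\bg,\bx_\beta\rangle+(\beta-b)\langle\bx,\bx_\beta\rangle-\beta\|\bx_\beta\|^2\\
&\le2\eta'\big(\|\bx-\bx_\beta\|+\|\bx_\beta\|\big)\|\bx_\beta\|-\eta\|\bx_\beta\|^2 .
\end{align*}
This is impossible if $\eta'$ is small in terms of $(\eta,\kappa)$.
\end{proof}

The bound on $\sup\|f\|$ was used here only for existence, and it was not used in Lemma \ref{lem:V}.

For the original equation we have to integrate over all $\by$, with no information on how $D$ varies. The next lemma provides reference measures of polynomial mass.

\begin{lemma}\label{lem:nu}
Let $\beta:\Omega\to[-1,\rho_+]$ be any Borel function. Put $\bh=\bv-\beta\be$ and
$$\nu_\beta(d\by)=(n/2\pi)^{n/2}\,\|\bx\|^{-n}\,e^{-n\|\bh\|^2/2}\det(I-\beta D)\,d\by .$$
Then $\int_\Omega\exp\big(\frac n3(\|\bh\|-1)_+^2\big)\,d\nu_\beta\le Cn^3$.
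\end{lemma}

\begin{proof}
Fix $t\ge0$ and consider the set where $t\le\|\bh\|\le t+1$. Since $\frac12\le\|f(0)\|\le\|\bx\|(1+\|\bv\|/\kappa)$, we have $c/(t+2)\le\|\bx\|\le e^n$ there. Cover the range of $(\log\|\bx\|,\beta)$ by at most $Cn^3(t+2)^5$ squares of side $1/(n(t+2)^2)$.

Fix a square and a point $(\log\sigma_0,\beta_0)$ of the range in it. The map $\bh_0(\by)=(\by-\beta_0f(\by))/\sigma_0$ is injective, with Jacobian determinant $\sigma_0^{-n}\det(I-\beta_0D)$. For the points $\by$ attached to the square, $\|\bh-\bh_0\|\le C/(n(t+2))$. Moreover $\partial_w\log\det(I-wD)=-\Tr R_w=O(n)$ on $[-1,\rho_+]$. So at these points the density of $\nu_\beta$ is at most $C(n/2\pi)^{n/2}e^{-n\|\bh_0\|^2/2}\det D\bh_0$. Their mass is at most
$$C\,\PP\Big(\|\bg\|\ge t-\frac C{n(t+2)}\Big)\le Ce^{-n(t-1)_+^2/2}.$$
Summing over the squares, and over $t,t+1,\dots$, gives $\nu_\beta(\|\bh\|\ge t)\le Cn^3(t+2)^5e^{-n(t-1)_+^2/2}$. Integrating this tail bound proves the lemma.
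\end{proof}

\begin{proposition}\label{prop:P}
The mean number of solutions of $(\mathrm P_0)$ that lie outside $U$ or have index $-1$ is at most $Ce^{-cn}$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:KR}, the solutions have intensity $\bar p=J\phi_{1+\rho}(v_1)\,\EE|\det(I-X_0D)|$.

\emph{Step 1: a bound on $\bar p$.} Let $R=R_{\rho m}$, $Q=I-(A-\rho mI)R$ and $N=X_0-A$. Since $PNP=0$, the matrix $N$ has rank at most two. We have
$$I-X_0D=(Q-NR)(I-\rho mD),\qquad s_{i+2}(Q-NR)\le s_i(Q).$$
By \eqref{eq:AT}, Lemma \ref{lem:det} applies with $K=R$. With its notation, $|\det(Q-NR)|\le C(1+\|\bv\|+\|A\|)^2\,\Pi$. Since $\EE\|A\|^4\le C$, item (iii) of that lemma gives
$$
\bar p\le C(1+\|\bv\|)^2\,J\,\phi_{1+\rho}(v_1)\,e^{n\ell(m)},\qquad\text{where}\quad\ell(u)=\frac1n\log\det(I-\rho uD)+\frac{\rho u^2}2 .
$$
Let $u=u(\by)$ be a Borel function with $\rho u\in[-1,\rho_+]$, and put $\bh=\bv-\rho u\be=G_0(\by)+\rho(\chi-u)\be$. Expanding the squares shows that
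$$\frac{v_1^2}{1+\rho}=\langle\bh,\be\rangle^2+\rho u^2-\rho(1+\rho)(\chi-u)^2 .$$
Consequently
\begin{equation}\label{eq:ratio}
J\,\phi_{1+\rho}(v_1)\,e^{n\ell(m)}\,d\by=\frac{e^{n\Theta}}{\sqrt{1+\rho}}\,\nu_{\rho u}(d\by),\qquad\Theta=\ell(m)-\ell(u)+\frac{\rho(1+\rho)}2(\chi-u)^2 .
\end{equation}

\emph{Step 2: solutions outside $U$.} If $\rho\le0$, take $u=m$. Then $\Theta\le-c(b-\rho m)^2$. Outside $U$, either $|b-\rho m|>\eta/2$ or $\|\bh\|>1+\eta/2$.

If $\rho>0$, let $u$ be the projection of $\chi$ on $[-1,1]$. Then $\|G_0(\by)\|\le\|\bh\|$ and $(1+\rho)|\chi-u|\le(\|\bh\|-1)_+$. Also $\ell'(m)=0$, and for $t\le1$,
$$\ell''(t)=\rho-\rho^2\tr R_{\rho t}^2\ge\rho\big(1-(\kappa-\rho)^{-2}\big)>0 .$$
Hence $\Theta\le-c(u-m)^2+\frac14(\|\bh\|-1)_+^2$. Outside $U$, either $|u-m|>\eta/2$ or $\|\bh\|>1+\eta/2$.

In both cases, $(1+\|\bv\|)^2\exp\big(n\Theta-\frac n3(\|\bh\|-1)_+^2\big)$ is at most $C$ on $\Omega$, and at most $Ce^{-cn}$ outside $U$. Lemma \ref{lem:nu} gives
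$$\int_\Omega\bar p\le Cn^3,\qquad\int_{\Omega\setminus U}\bar p\le Ce^{-cn}.$$

\emph{Step 3: the index on $U$.} Let $\by\in U$, $w=\rho m$ and $K=PH_w\Gamma$. We have
$$I-X_0D=\big(I-\Gamma(A-wI)PH_w\big)\big(I-(M+wP)D\big),$$
so $\det(I-X_0D)=\Delta(w)\det(I-(A-wI)K)$. By Lemma \ref{lem:V} and \eqref{eq:AT}, $\Delta(w)>0$, and $(K,w)$ satisfies the assumptions of Lemma \ref{lem:det}. By item (ii) of that lemma, the intensity of the solutions of index $-1$ is at most $Ce^{-cn}\bar p$ on $U$. Integrating over $U$ ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: end of proof}
Let $|s|\le s_0$, and let $N_\pm$ be the numbers of solutions of \eqref{P} of index $\pm1$. Passing to $f_s$ preserves the indices, since $I-(A+sI)D=(I-AR_s)(I-sD)$ and $\det(I-sD)>0$. Proposition \ref{prop:P}, applied to $f_s$, gives $\EE N_-\le Ce^{-cn}$.

The map $\by\mapsto\by-(A+sI)f(\by)$ is a bounded perturbation of the identity, so it has Brouwer degree one on large balls. Almost surely it is differentiable at each of its zeros, with an invertible derivative. The zeros are then isolated, and their local degrees are their indices. Hence $N_+-N_-=1$, and the solution is unique when $N_-=0$. Proposition \ref{prop:D}, applied to $f_s$, gives uniqueness for \eqref{D}. In both cases, Lemma \ref{lem:V}(i) gives $\|\bx\|\le C$ with probability $1-Ce^{-cn}$. This proves item (i) of the theorem and justifies the truncation.

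When $N_-\ge1$, there are at most $3N_-$ solutions. So Proposition \ref{prop:KR} gives, for $|s|\le2\eta$,
\begin{equation}\label{eq:laws}
\sup_{E\subset\RR^n}\Big|\PP(\by_s^\star\in E)-\int_Ep_s\Big|+\sup_{E\subset V}\Big|\PP(\tilde\by_s\in E)-\int_Eq_s\Big|\le Ce^{-cn},\qquad\int_Vq_s\le1 .
\end{equation}
Also $\PP(\by_0^\star\notin U)+\PP(\tilde\by_0\notin V)\le Ce^{-cn}$. It therefore suffices to compare the two laws on subsets of $U$ if $\rho\le0$, and on subsets of $V$ if $\rho>0$. For $\rho=0$ we have $p_0=q_0$, and the proof is complete. Otherwise, by Proposition \ref{prop:KR}(iii), \eqref{eq:laws} and $\PP(|\tau\xi|>2\eta)\le Ce^{-cn}$, it remains to show that
\begin{equation}\label{eq:tails}
\int_U\int_{|s|>2\eta}\phi_{\tau^2}(s)|q_s|\,ds\,d\by\le Ce^{-cn}\ \ (\rho<0),\qquad
\int_V\int_{|s|>2\eta}\phi_{\tau^2}(s)|p_s|\,ds\,d\by\le Ce^{-cn}\ \ (\rho>0).
\end{equation}
For $(\by,w)$ as in Lemma \ref{lem:V} and $z\in\mathbb C$, we have $\Delta(w+z)=\Delta(w)\det(I-zPH_w)$. By \eqref{eq:carleman},
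\begin{equation}\label{eq:Delta}
|\Delta(w+z)|\le\Delta(w)\exp\Big(-\operatorname{Re}(z)\Tr(PH_w)+\tfrac12|z|^2\|PH_w\|_F^2\Big).
\end{equation}

\subsubsection*{The case $\rho<0$}
Let $\by\in U$. Change variables from $s$ to $t$ by $b+s/(1+\rho)=\rho m+t$. Then $|s|>2\eta$ implies $|t|>\eta$, and
$$\phi_{\tau^2}(s)\,q_s\,ds=J\,\phi_{1+\rho}(v_1)\,\phi_{|\rho|}(\rho m+t)\,\Delta(\rho m+t)\,dt .$$
We have $\phi_{|\rho|}(\rho m+t)\le C\sqrt n\exp(n\rho m^2/2+nmt-nt^2/2)$. By \eqref{eq:Delta}, \eqref{eq:AT} and Lemma \ref{lem:V},
$$|\Delta(\rho m+t)|\le C\det(I-\rho mD)\exp\big(-nmt+C|t|+\theta nt^2/2\big).$$
The terms $nmt$ cancel. Since $\theta<1$, the integral over $|t|>\eta$ is at most $Ce^{-cn}J\phi_{1+\rho}(v_1)e^{n\ell(m)}$. Now \eqref{eq:ratio} with $u=m$ and Lemma \ref{lem:nu} give \eqref{eq:tails}.

\subsubsection*{The case $\rho>0$}
Let $\by\in V$, $|a|\le2\eta$ and $w=b+a/(1+\rho)$. Then $\|R_w\|\le1/(\kappa-\rho-3\eta)$, so $\|PH_w\|_F^2\le\theta n$ for small $\eta$ and large $n$. By \eqref{eq:Delta}, for real $t$,
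\begin{equation}\label{eq:qcomplex}
|q_{a+\mathrm it}|\le q_a\exp\Big(\frac{(1+\theta)nt^2}{2(1+\rho)^2}\Big),\qquad\text{and}\qquad\frac{1+\theta}{(1+\rho)^2}<\frac1{\tau^2}.
\end{equation}
The integrand in $p_s=\int q_{s+\mathrm it}\,\phi_{\tau^2}(t)\,dt$ is a polynomial times a decaying Gaussian function of $t$. We may therefore move the contour, and get $p_s=\int q_{a+\mathrm it}\,\phi_{\tau^2}(t+\mathrm i(s-a))\,dt$. With \eqref{eq:qcomplex}, this gives
\begin{equation}\label{eq:dom}
|p_s|\le C\,e^{n(s-a)^2/2\tau^2}\,q_a\qquad\text{on }V,\quad\text{for all }s\in\RR .
\end{equation}
Take $a=2\eta\operatorname{sign}(s)$ and use $\int_Vq_a\le1$. The second integral in \eqref{eq:tails} is at most
$$C\sqrt n\int_{2\eta}^\infty e^{-2n\eta(s-\eta)/\tau^2}\,ds\le Ce^{-cn}.$$
Theorem \ref{th:main} is proved.\qed

\subsection{Proof of Theorem \ref{th:transfer}: removing the shift}
For $\rho=0$, item (i) is contained in Theorem \ref{th:main}. For $\rho>0$, it follows from \eqref{eq:dom} with $s=a=0$, from \eqref{eq:laws}, and from $\PP(\by_0^\star\notin V)\le Ce^{-cn}$.

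For $\rho\le0$, item (ii) follows from Theorem \ref{th:main} by dominated convergence, since $\sqrt n\,\xi\sim\cN(0,1)$. Let $\rho>0$, and put $\Phi_n(z)=\int_V\varphi_n\,q_{z/\sqrt n}\,d\by$. By \eqref{eq:qcomplex}, $\Phi_n$ is holomorphic on the strip $|\operatorname{Re}z|<2\eta\sqrt n$, where
$$|\Phi_n(z)|\le\exp\Big(\frac{(1+\theta)(\operatorname{Im}z)^2}{2(1+\rho)^2}\Big).$$
Almost surely, a solution of \eqref{D} lies in $V$ as soon as $\|\bg\|\le1+\eta-|s|$. So for real $t$, \eqref{eq:laws} gives $\Phi_n(t)=\EE\varphi_n(\tilde\by_{t/\sqrt n})+o(1)\to Le^{\mathrm i\alpha t}$. By Vitali's theorem, $\Phi_n(z)\to Le^{\mathrm i\alpha z}$ for every $z\in\mathbb C$. Let $\zeta\sim\cN(0,1)$. By Proposition \ref{prop:KR}(iii),
$$\EE\varphi_n(\by_0^\star)=\int_V\varphi_n\,p_0+o(1)=\EE\,\Phi_n(\mathrm i\tau\zeta)+o(1)\ \longrightarrow\ L\,\EE e^{-\alpha\tau\zeta}=Le^{\tau^2\alpha^2/2}.$$
Fubini's theorem and dominated convergence apply here by \eqref{eq:qcomplex}.\qed

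\section{Remaining proofs of Section \ref{sec:LV}}\label{sec:proofs-LV}

In this section $f$ is given by \eqref{eq:fLV}. It satisfies \ref{A2}.

\subsection{Proof of Corollary \ref{cor:LV}}
We first exclude inadmissible equilibria. Let $\bx$ be an uninvadable equilibrium with support $S$. Then $(\kappa I-A_{SS})\bx_S=\kappa\br_S$. For $i\in S$ we have $-r_i<(A\bx)_i/\kappa$, so the negative part of $\br$ need not be small compared with $\br_+$. We therefore argue by scaling. Suppose that $\|\bx\|>e^n\|\br_+\|$.

If $\rho=1$, then $\kappa>2$. With probability $1-Ce^{-cn}$ we have $\kappa I-A\ge s_0I$, and so $s_0\|\bx\|^2\le\kappa\langle\br,\bx\rangle\le\kappa\|\br_+\|\|\bx\|$. This is a contradiction.

Let $|\rho|<1$. Given the other columns, a column of $A_{SS}$ is Gaussian with covariance at least $(1-|\rho|)I/n$. The smallest singular value of a matrix of size at most $n$ is at least $n^{-1/2}$ times the smallest distance from a column to the span of the others. Hence $\PP(s_{\min}(\kappa I-A_{SS})\le\kappa e^{-n})\le Cn^2e^{-n}$. By a union bound over the $2^n$ supports, with probability $1-Ce^{-cn}$ every uninvadable equilibrium satisfies
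\begin{equation}\label{eq:scales}
c\,\|\br_S\|\le\|\bx\|\le e^n\|\br_S\| .
\end{equation}
If $\br\ge0$, this is already admissibility. For general $\br$, the norm $\|\br_S\|$ is within a factor $\sqrt n$ of one of the numbers $|r_i|$. So \eqref{eq:scales} confines $\log\|\bx\|$ to a deterministic union of at most $n$ intervals of length $O(n)$. In Lemma \ref{lem:nu}, and in Steps 1 and 2 of Proposition \ref{prop:P}, the bound on $\sup\|f\|$ served only to limit the range of $\log\|\bx\|$. These proofs thus apply to the points whose $\log\|\bx\|$ lies in that union, with $n^4$ in place of $n^3$. With probability $1-Ce^{-cn}$, all such solutions lie in $U$, and they are admissible by Lemma \ref{lem:V}(i). Uniqueness now follows from Theorem \ref{th:main}.

Next, apply Proposition \ref{prop:D} and Lemma \ref{lem:V} to $f_s$, without truncation. Together with Theorem \ref{th:main}, they show that with probability $1-Ce^{-cn}$, $\tilde\by_s$ is the only solution of \eqref{D} and $\hat\delta:=\kappa-s-\rho\langle\bg,\be\rangle$ is positive. When $\hat\delta>0$, a check on each coordinate shows that \eqref{D} is equivalent to
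$$\hat\delta\,\bx=(\kappa\br+\|\bx\|\bg)_+,\qquad\by=\|\bx\|\bg+(\kappa-\hat\delta)\bx .$$
With $\hat\sigma=\|\bx\|/(\kappa\sqrt n)$, the first relation is \eqref{eq:xtilde}. Inserting it in the definitions of $\hat\delta$ and $\hat\sigma$ gives \eqref{eq:emp}. Conversely, each positive solution of \eqref{eq:emp} yields in this way a solution of \eqref{D}, from which $(\hat\delta,\hat\sigma)$ can be recovered.\qed

\subsection{Proof of Theorem \ref{th:CLT}}
From now on, constants may depend on the law of $\bar r$.

\subsubsection*{The limiting equation}
For $a>0$, let $Y_a=(a\bar r+\bar Z)_+$ and
$$S(a)=\EE Y_a^2,\qquad T(a)=\EE\bar ZY_a=\PP(Y_a>0),\qquad\Lambda=\sqrt S+\rho\,T/\sqrt S .$$
System \eqref{eq:sys} says that $a_\infty=1/\sigma$ solves $\Lambda(a)=\kappa$, with $\delta^2=S(a_\infty)$ and $\gamma=T(a_\infty)$. We have $T'=\EE\bar r\phi(a\bar r)$ and
$$\sqrt S\,\Lambda'=(1-\rho T/S)\,\EE\bar rY_a+\rho\,T' .$$
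Moreover $\EE\bar rY_a=a\,\EE\bar r^2\bs 1_{Y_a>0}+T'>T'>0$ and $S=T+a\,\EE\bar rY_a>T$. So $\Lambda'>0$ for either sign of $\rho$, and $\lambda=T'(a_\infty)/\Lambda'(a_\infty)$. By \ref{A4}, it follows that $a_n:=1/\sigma_n\to a_\infty$, and then $(\delta_n,\gamma_n)\to(\delta,\gamma)$.

\subsubsection*{The empirical equation}
Fix $t\in\RR$ and let $s=t/\sqrt n$. Put
$$S_n(a)=\langle(a\br+\bZ)_+^2\rangle_n,\qquad T_n(a)=\langle\bZ\odot(a\br+\bZ)_+\rangle_n,\qquad\Lambda_n=\sqrt{S_n}+\rho\,T_n/\sqrt{S_n}.$$
With $\hat a=1/\hat\sigma$, system \eqref{eq:emp} reads $\Lambda_n(\hat a)=\kappa-s$ and $\hat\delta^2=S_n(\hat a)$. The functions $S_n$, $S_n'$ and $T_n'$ (defined almost everywhere) are monotone in $a$. Their variances are $O(1/n)$, and their means converge to $S$, $S'$ and $T'$. Also $T_n=S_n-aS_n'/2$. So $\Lambda_n\to\Lambda$ and $\Lambda_n'\to\Lambda'$ in probability, uniformly on a compact interval $\mathcal J\subset(0,\infty)$ around $a_\infty$. By the uniqueness in Corollary \ref{cor:LV}, $\hat a\to a_\infty$ in probability.

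Let $Y_i=(a_nr_i+Z_i)_+$, and let $\Psi_i$ be $\Psi$ with $(Y,\bar Z)$ replaced by $(Y_i,Z_i)$. Since $\EE S_n(a_n)=\delta_n^2$ and $\EE T_n(a_n)=\gamma_n$, a first order expansion gives
\begin{equation}\label{eq:ahat}
\sqrt n\,(\hat a-a_n)=-\frac1{\Lambda'(a_\infty)}\Big(t+\frac1{\sqrt n}\sum_i(\Psi_i-\EE\Psi_i)\Big)+o_{\PP}(1).
\end{equation}

\subsubsection*{Counting the survivors}
The vector \eqref{eq:xtilde} has $F_n(\hat a)$ positive entries, where $F_n(a)=\sum_i\bs 1_{ar_i+Z_i>0}$. For fixed $u$, the variable $F_n(a_n+u/\sqrt n)-F_n(a_n)$ has mean $\sqrt n(uT'(a_\infty)+o(1))$ and variance $O(\sqrt n)$. Since $F_n$ is monotone, the resulting expansion is uniform in probability for bounded $u$. With \eqref{eq:ahat},
$$
\frac{F_n(\hat a)-n\gamma_n}{\sqrt n}=\frac1{\sqrt n}\sum_i\Big(\bs 1_{Y_i>0}-\lambda\Psi_i-\EE[\bs 1_{Y_i>0}-\lambda\Psi_i]\Big)-\lambda t+o_{\PP}(1).
$$
The summands are independent and bounded by $C(1+r_i)(1+Z_i^2)$. By \ref{A4}, the $r_i^2$ are uniformly integrable under the empirical distributions, so Lindeberg's condition holds. The limit law is $\cN(-\lambda t,\varsigma_0^2)$, with $\varsigma_0^2=\EE\Var(\bs 1_{Y>0}-\lambda\Psi\mid\bar r)$.

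Now fix $z\in\RR$, and apply Theorem \ref{th:transfer}(ii) to
$$\varphi_n(\by)=\exp\big(\mathrm iz(\#\{i:f(\by)_i>0\}-n\gamma_n)/\sqrt n\big),\qquad L=e^{-z^2\varsigma_0^2/2},\qquad\alpha=-z\lambda .$$
We get $\EE\varphi_n(\by_0^\star)\to e^{-z^2\varsigma^2/2}$, which is the claimed convergence.

Finally, $\varsigma_0>0$, because $\bs 1_{Y>0}$ has a jump in $\bar Z$ while $\Psi$ is continuous. This gives $\varsigma>0$ for $\rho\le0$. For $\rho>0$, Theorem \ref{th:transfer}(i) prevents the limit from being a point mass.\qed

\subsection{Proof of Theorem \ref{th:chaos}}
Apply Theorem \ref{th:transfer}(ii) with $L=0$, taking for $\varphi_n$ the indicator of an event on $(f(\by)_i)_{i\in I_n}$ minus its probability under the product law. This shows that it suffices to prove the statement for the vector \eqref{eq:xtilde}, with $s=t/\sqrt n$ and $t$ fixed. That vector equals
$$
\frac\kappa{\delta_n}\big(\br+\sigma_n(\bZ+\epsilon_1\br+\epsilon_2\bZ)\big)_+,\qquad\epsilon_1=a_n\Big(\frac{\delta_n}{\hat\delta}-1\Big),\quad\epsilon_2=\frac{\delta_na_n}{\hat\delta\hat a}-1 .
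$$
By \eqref{eq:ahat}, $\epsilon_1$ and $\epsilon_2$ are $O_{\PP}(n^{-1/2})$. Consider the set of $\bZ$ where $\|\bZ\|\le2\sqrt n$, $\hat a\in\mathcal J$, and $\min(S_n,\Lambda_n')\ge c$ on $\mathcal J$. Its probability tends to one. On this set, $S_n(a)$ and $\Lambda_n(a)$ are $C/\sqrt n$-Lipschitz in $\bZ$, uniformly in $a\in\mathcal J$. So are $\hat a$, $\hat\delta$, $\epsilon_1$ and $\epsilon_2$.

Let $k_n=|I_n|+\sum_{i\in I_n}r_i^2$. By uniform integrability, $k_n=o(n)$. Choose $L_n\to\infty$ with $L_n^4k_n=o(n)$. Extend $\epsilon_1$ and $\epsilon_2$ from the above set to $\RR^n$ with the same Lipschitz constant, and truncate them at $\pm L_n/\sqrt n$. Let $\br_I$ and $\bZ_I$ be the vectors $\br$ and $\bZ$ with the coordinates outside $I_n$ set to zero. Let $\check\bZ_I$ be the projection of $\bZ_I$ on the ball of radius $L_n\sqrt{k_n}$, and put $\bu(\bZ)=\epsilon_1\br_I+\epsilon_2\check\bZ_I$.

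With probability tending to one, the vector \eqref{eq:xtilde} coincides on $I_n$ with $\frac\kappa{\delta_n}(\br+\sigma_n(\bZ+\bu))_+$. Moreover,
$$\|\bu\|+\|D\bu\|_F\le CL_n^2\sqrt{k_n/n}\ \longrightarrow\ 0$$
uniformly in $\bZ$. So $\bZ\mapsto\bZ+\bu$ is a bi-Lipschitz bijection for large $n$. By a change of variables and Gaussian integration by parts, the relative entropy of the law of $\bZ+\bu$ with respect to $\cN(0,I)$ is
$$
\EE\Big[\tfrac12\|\bu\|^2+\Tr D\bu-\log\det(I+D\bu)\Big]\le\EE\Big[\tfrac12\|\bu\|^2+\|D\bu\|_F^2\Big]\ \longrightarrow\ 0 .
$$
Pinsker's inequality ends the proof.\qed

\appendix

\section{Proof of Lemma \ref{lem:det}(i)}\label{app}

We use the following result.

\begin{theorem*}[{\cite[Theorem 2.10]{BBvH23}}]
Let $X=X_0+\sum_\alpha\omega_\alpha X_\alpha$, where $X_0$ and the $X_\alpha$ are deterministic self-adjoint $d\times d$ matrices, and the $\omega_\alpha$ are independent $\cN(0,1)$ variables. Let $X_{\rm free}=X_0\otimes1+\sum_\alpha X_\alpha\otimes\mathsf s_\alpha$, where $(\mathsf s_\alpha)$ is a free semicircular family. Let $\sigma_X^2=\|\sum_\alpha X_\alpha^2\|$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. There is a universal constant $C$ such that for $u\ge0$, with probability at least $1-e^{-u^2}$, every eigenvalue of $X$ is within
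$$C\big(\sqrt{v_X\sigma_X}\,(\log d)^{3/4}+v_Xu\big)$$
of the spectrum of $X_{\rm free}$.
\end{theorem*}

In \cite{BBvH23}, $u$ is multiplied by a parameter $\sigma_*(X)\le v_X$. The weaker form above is enough here.

For $t\in[0,1]$, let $Q_t=I-tAK+t^2wK$, so that $Q_0=I$ and $Q_1=Q$. Write $A=\sum_\alpha\omega_\alpha A_\alpha$. Realize $\mathsf s_\alpha=l_\alpha+l_\alpha^*$ with the creation operators of the full Fock space, which satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}$. Then $A_{\rm free}=\mathsf L+\mathsf N$, where $\mathsf L=\sum A_\alpha\otimes l_\alpha$ and $\mathsf N=\sum A_\alpha\otimes l_\alpha^*$. Identifying a matrix $B$ with $B\otimes1$, we have
$$
\mathsf NB\mathsf L=\EE ABA=\rho(\tr B)I+\frac{B^\top}n,\qquad\mathsf L^*B\mathsf L=\mathsf NB\mathsf N^*=(\tr B)I+\frac{\rho B^\top}n .
$$
Since $|w-\rho\tr K|\le L/n$, the first relation gives the factorization
\begin{equation}\label{eq:factor}
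1-tA_{\rm free}K+t^2wK=(1-t\,\mathsf NK)(1-t\,\mathsf LK)+O(1/n)
\end{equation}
in operator norm.

By the second relation, $B_j=((\mathsf LK)^j)^*(\mathsf LK)^j$ is a nonnegative $n\times n$ matrix, and
$$B_{j+1}=K^\top\mathsf L^*B_j\mathsf LK\le\beta_j\,K^\top K,\qquad\text{where }\beta_j=\tr B_j+\|B_j\|/n .$$
Hence $\beta_{j+1}\le(\theta+L^2/n)\beta_j$. For large $n$, the norms $\|(\mathsf LK)^j\|$ thus decay geometrically, with constants depending only on $(\theta,L)$. The same argument, applied to $(K\mathsf N)^j((K\mathsf N)^j)^*$, bounds the powers of $K\mathsf N$, and hence those of $\mathsf NK$. By the Neumann series, both factors in \eqref{eq:factor} have bounded inverses. So for large $n$ the left side of \eqref{eq:factor} is invertible, and its inverse has norm at most $1/(3c_0)$ for some $c_0=c_0(\theta,L)>0$.

Apply the theorem to $X=\left(\begin{smallmatrix}0&Q_t\\Q_t^\top&0\end{smallmatrix}\right)$. Here $\sigma_X\le C$ and $v_X\le C/\sqrt n$, and the spectrum of $X_{\rm free}$ avoids $(-3c_0,3c_0)$. Taking $u=c\sqrt n$, we get $\PP(s_n(Q_t)<2c_0)\le e^{-cn}$ for each $t$. Outside an event of probability $Ce^{-cn}$ we have $\|A\|\le C$, and then $t\mapsto Q_t$ is $C$-Lipschitz. A finite net in $t$ shows that with probability $1-Ce^{-cn}$, $s_n(Q_t)\ge c_0$ for all $t\in[0,1]$. On this event $\det Q_t$ stays positive by continuity, and so $\det Q=\Pi$.\qed

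\end{document}
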